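\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\oX}{\overline{X}}

\title{A Short Proof of the Quantum Convolution Layer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerenidis, Landman and Prakash showed that a quantum computer can evaluate a convolution layer and its non-linearity, in superposition over the pixels, in time $\Ot(M/\epsilon)$. Here $\epsilon$ is the error per pixel, and $M$ is the largest product of the norms of an input region and a kernel. Their argument uses amplitude estimation and median evaluation, followed by $\ell_\infty$ tomography to read the output. We give a proof that uses none of these theorems. It rests on one identity for two reflections and on the sum of a geometric series. The large pixels are then read by Grover search, within the original time bound. The original statements need three clarifications, and we show by counterexample that each literal wording fails.
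\end{abstract}

\section{Introduction}

A layer of a convolutional neural network (CNN) computes many inner products and applies a non-linear function to each of them. The quantum CNN of Kerenidis, Landman and Prakash \cite{KLP} does this for all the pixels at once. Their main theorem \cite[Theorem 5.1]{KLP} bounds the cost of preparing the resulting state. Its informal version \cite[Result 1]{KLP} also covers the recovery of the large pixels as classical data.

The proof in \cite{KLP} turns each inner product into a probability and then calls two theorems. The first is amplitude estimation \cite{BHMT}, which is proved by diagonalizing the Grover iterate, bounding the phase estimation distribution from below near its peak, and converting an error in angle into an error in probability. The second is median evaluation \cite{WKS}, which needs repeated runs, a reversible median and a concentration inequality. For the classical output, the proof continues with a conditional rotation, amplitude amplification and an $\ell_\infty$ tomography theorem.

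Several ways to avoid the median are now known. Rall \cite{Rall} uses singular value transformation. Other works start phase estimation from a non-uniform control state, or \emph{window}, such as a prolate spheroidal sequence \cite{PTSS} or a discrete Gaussian \cite{CGW}. The closest to this paper is the B-spline window of O'Brien and S\"underhauf \cite{OS}. They sample an iterated convolution of a rectangular function, and estimate its normalization and its Fourier tail in separate lemmas.

We use the discrete counterpart of their window, which corresponds to the classical Jackson kernel. Our unitary is the iterate of \cite{BHMT} in another basis, and the link between its eigenvalues and an overlap is familiar from quantum walks \cite{Szegedy}. The contribution is how little analysis these known ingredients need. The real part of the eigenvalue is the inner product itself, so no angle or eigenvector is computed. The Fourier transform of the window is exactly a power of a geometric sum. Since this power is exponentially small at every inaccurate outcome, the crudest bounds on the normalization and on the number of outcomes suffice.

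\section{Main results}\label{sec:results}

We write $X=X^{\ell}*K^{\ell}$ for the convolution of the input $X^\ell$ with the kernel $K^\ell$, and $N$ for its number of pixels. The formal versions of the following statement are Theorems \ref{thm:main} and \ref{thm:read}.

\begin{result}[Quantum Convolution Layer]
Let $f:\R\to[0,C]$ be $1$-Lipschitz, and let the input and the kernel be stored in QRAM. In time $\Ot(M/\epsilon)$ one can prepare, up to distance $\Delta$, a state $\ket{f(\oX)}$ with $\norm{f(\oX)-f(X)}_\infty\le\epsilon$. One can also list the $h$ pixels of $f(\oX)$ that reach a given threshold $\tau\in(0,C]$ in time $\Ot\big(\frac M\epsilon\sqrt{N(h+1)}\big)$. If $\tau=\eta^2\sum_jf(\oX_j)$ with $\eta\le1$, this is at most
\begin{equation}\label{eq:klp}
\Ot\left(\frac{1}{\epsilon\eta^2}\cdot\frac{M\sqrt C}{\sqrt{\E(f(\oX))}}\right),
\qquad\text{where}\quad \E(f(\oX))=\frac1N\sum_jf(\oX_j).
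\end{equation}
\end{result}

The bounds $\Ot(M/\epsilon)$ and \eqref{eq:klp} are those of \cite{KLP}, including the polylogarithmic dependence on $1/\Delta$. On three points our wording differs, because the literal wording of \cite{KLP} is false (see the Appendix).
\begin{enumerate}
\item The estimate of a pixel is not one number determined by the input. Its register holds a superposition of accurate estimates, as it does in the circuit of \cite{KLP}. Thus $\oX$ is a random tensor, all of whose values obey the error bound.
\item To pass from an error on $X$ to the same error on $f(X)$, one needs $f$ to be $1$-Lipschitz. This is used tacitly in \cite{KLP}, and it holds for the capped ReLU $f(t)=\min(\max(t,0),C)$ chosen there. The rest of our proof allows any $f$.
\item In \cite{KLP}, the letter $\eta$ denotes both a threshold on pixel values and a tomography precision. The tomography acts on the amplitudes $(f(\oX_j)/\sum_if(\oX_i))^{1/2}$, so precision $\eta$ corresponds to the pixel threshold $\tau$ above. Theorem \ref{thm:read} also gives \eqref{eq:klp} with $\tau=\eta$ whenever $\eta\sum_jf(\oX_j)\le1$.
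\end{enumerate}

Sections \ref{sec:cnn} and \ref{sec:prelim} fix the notation and the model. The whole proof of the main theorem is in Section \ref{sec:layer}, and the classical output is treated in Sections \ref{sec:read} and \ref{sec:time}. The backpropagation algorithm of \cite{KLP} is a separate result, which we do not consider.

\section{Convolution as a Matrix Product}\label{sec:cnn}

List the regions of $X^\ell$ on which a kernel is placed as the rows $A_p$ of a matrix $A$, and list the kernels of $K^\ell$ as the columns $F_q$ of a matrix $F$. By the definition of convolution, the pixels of $X$ are the entries of $AF$. We number the pairs $(p,q)$ by $j\in\{0,\dots,N-1\}$. With $\ket v=\sum_iv_i\ket i/\norm v$, we have
\begin{equation}
X_j=M_jc_j,\qquad M_j=\norm{A_p}\norm{F_q},\qquad c_j=\braket{A_p}{F_q}\in[-1,1].
\end{equation}
A zero vector is assigned any fixed real unit vector as its state. We put $M=\max_jM_j$ and assume that $M$ is known. We also assume $\epsilon\le M$, since otherwise $\oX=0$ is accurate enough.

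\section{Quantum Preliminaries}\label{sec:prelim}

The model is that of \cite[Algorithm 1]{KLP}. Storing the layer in QRAM means keeping $A$ and $F$ in the data structure of \cite{KP}. For stored vectors $v_i$, this structure provides the unitaries
\[
\ket i\ket0\mapsto\ket i\ket{v_i},\qquad \ket i\ket0\mapsto\ket i\ket{\,\norm{v_i}\,},
\]
their inverses and their controlled versions in polylogarithmic time. Writing an entry, or reading entries in superposition, also takes polylogarithmic time, and unwritten entries are zero. As in \cite{KLP}, we treat queries and elementary gates as exact, and we evaluate arithmetic and $f$ by reversible circuits of polylogarithmic size. The notation $\Ot$ hides factors polylogarithmic in the tensor sizes, $M/\epsilon$ and $1/\Delta$.

For $L$ a power of two, we label the output basis of the Fourier transform by the $L$-th roots of unity $z$. The textbook circuit performs $\ket k\mapsto L^{-1/2}\sum_zz^{-k}\ket z$ with $O(\log^2L)$ gates. The \emph{weight} of a set of outcomes in a state is the probability of measuring one of them.

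Finally, let $\oX$ be a random tensor whose entries are independent, with finitely supported laws $\pi_j$. We denote by $\ket{f(\oX)}$ any state
\begin{equation}\label{eq:state}
\frac1{\sqrt N}\sum_j\ket j\sum_y\sqrt{\pi_j(y)}\,\ket{f(y)}\ket{g_{jy}},
\end{equation}
where $f(y)$ is written in binary and, for each $j$, the garbage states $\ket{g_{jy}}$ are orthonormal. This is the state $N^{-1/2}\sum_j\ket j\ket{f(\oX_j)}\ket{g_j}$ of \cite[Section 5.1.2]{KLP}, with the sum over estimates written out. Measuring it gives a uniformly random pixel $j$ together with $f(\oX_j)$.

\section{Forward pass for the QCNN}

\begin{theorem}[Quantum Convolution Layer]\label{thm:main}
Let $X^\ell$ and $K^\ell$ be stored in QRAM, let $f:\R\to[0,C]$, $\epsilon>0$ and $0<\Delta<1$. There is a quantum circuit that runs in time $\Ot(M/\epsilon)$ and prepares a state within Euclidean distance $\Delta$ of $\ket{f(\oX)}$, where $\norm{\oX-X}_\infty\le\epsilon$ with certainty. In particular, if $f$ is $1$-Lipschitz, then
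\[
\norm{f(\oX)-f(X)}_\infty\le\epsilon.
\]
\end{theorem}

The circuit is Algorithm \ref{alg:layer}, run on the uniform superposition of the pixels. For a failure weight $\beta\in(0,1)$, its parameters are
\[
\gamma=\frac{\epsilon}{2M},\qquad m=\lceil4/\gamma\rceil,\qquad r=\lceil\log_2(m/\beta)\rceil,
\]
and the power of two $L$ with $mr\le L<2mr$. Its window $w\in\R^L$ is defined by
\begin{equation}\label{eq:window}
P(t)=\left(\frac{1+t+\dots+t^{m-1}}{m}\right)^{r}=\sum_{k=0}^{L-1}w_kt^k .
\end{equation}

\begin{algorithm}[H]
\caption{Evaluation of a pixel}\label{alg:layer}
\begin{algorithmic}[1]
\REQUIRE A control register holding $j=(p,q)$, the matrices $A,F$ in QRAM, and $\epsilon,\beta$.
\ENSURE A state $\ket{\Phi_j}$ with registers holding an estimate $y$ of $X_j$ and $f(y)$.
\STATE Prepare $\ket w\ket\psi$, where $\ket\psi=\frac1{\sqrt2}(\ket0\ket{A_p}+\ket1\ket{F_q})$.
\STATE Let $S$ flip the first qubit of $\ket\psi$, and let $R=2\ket\psi\bra\psi-I$ and $U=RS$. Apply $\sum_k\ket k\bra k\otimes U^k$.
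\STATE Apply the Fourier transform to the window register, which then holds a root of unity $z$.
\STATE In new registers, compute $M_j\re z$ to within $\epsilon/2$, call the result $y$, and compute $f(y)$.
\end{algorithmic}
\end{algorithm}

\subsection{Single Quantum Convolution Layer}\label{sec:layer}

We call an estimate $y$ of pixel $j$ \emph{accurate} if $|y-X_j|\le\epsilon$.

\begin{lemma}\label{lem:pixel}
The inaccurate estimates have weight at most $\beta$ in $\ket{\Phi_j}$. Algorithm \ref{alg:layer} takes time $\Ot(M/\epsilon)$, up to a factor polylogarithmic in $1/\beta$.
\end{lemma}

\begin{proof}
Since $\bra\psi S\ket\psi=c_j$ and $R\ket\psi=\ket\psi$,
\[
(U+U^\dagger)\ket\psi=RS\ket\psi+SR\ket\psi=(2c_j\ket\psi-S\ket\psi)+S\ket\psi=2c_j\ket\psi .
\]
Hence, when $\ket\psi$ is expanded in an orthonormal eigenbasis of the unitary $U$, only eigenvalues $\lambda$ with $\re\lambda=c_j$ occur.

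After Step 3 the state is
\[
\frac1{\sqrt L\,\norm w}\sum_z\ket z\sum_kw_kz^{-k}U^k\ket\psi=\frac1{\sqrt L\,\norm w}\sum_z\ket z\,P(U/z)\ket\psi .
\]
The factor in front is at most $1$, because $1=P(1)=\sum_kw_k\le\sqrt L\,\norm w$. If $z$ leads to an inaccurate $y$, then $|\re z-c_j|>\gamma$. Each $\lambda$ that occurs then has $|1-\lambda/z|=|z-\lambda|>\gamma$, and so
\[
|P(\lambda/z)|=\left|\frac{1-(\lambda/z)^m}{m(1-\lambda/z)}\right|^r\le\left(\frac2{m\gamma}\right)^r\le2^{-r}.
\]
Thus each such $z$ has weight at most $4^{-r}$. As $2r\le2^r$, their total weight is at most
\[
L4^{-r}\le2mr4^{-r}\le m2^{-r}\le\beta .
\]

For the running time, the integers $m^rw_k$ are obtained from \eqref{eq:window} by $r$ passes of a running sum, that is, by $O(rL)$ additions of $O(r\log m)$-bit numbers. Writing these $L$ numbers in the QRAM makes $\ket w$ available. A Hadamard gate and two controlled queries form a circuit $V$ that prepares $\ket\psi$, and $R=V(2\ket0\bra0-I)V^\dagger$. In Step 2, bit $i$ of $k$ controls $2^i$ copies of $U$, which makes $L-1$ copies in all. Steps 3 and 4 take polylogarithmic time. Since $L=O(rM/\epsilon)$, the bound follows.
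\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\beta=\Delta^2/2$ and prepare $N^{-1/2}\sum_j\ket j\ket{\Phi_j}$. Let $\ket{\Phi'_j}$ be $\ket{\Phi_j}$ with its inaccurate estimates deleted, renormalized. By Lemma \ref{lem:pixel},
\[
\norm{\ket{\Phi_j}-\ket{\Phi'_j}}^2\le2-2\sqrt{1-\beta}\le2\beta=\Delta^2 .
\]
The prepared state is therefore within $\Delta$ of $N^{-1/2}\sum_j\ket j\ket{\Phi'_j}$. The latter has the form \eqref{eq:state}, where $\pi_j$ is the law of $y$ in $\ket{\Phi'_j}$ and the register $y$ is part of the garbage. Each $\pi_j$ is supported on accurate estimates.
\end{proof}

\subsection{Recovering the Classical Output}\label{sec:read}

The pixel values are already written in a register, so the large ones can be found by search.

\begin{theorem}\label{thm:read}
In the setting of Theorem \ref{thm:main}, let $0<\tau\le C$. Algorithm \ref{alg:read} outputs the $h$ non-zero entries of a tensor $\mathcal X$ in time $\Ot\big(\frac M\epsilon\sqrt{N(h+1)}\big)$. With probability at least $1-\Delta$, there is a tensor $\oX$ with $\norm{\oX-X}_\infty\le\epsilon$ such that, for every $j$,
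\begin{equation}\label{eq:output}
\mathcal X_j=\begin{cases}f(\oX_j)&\text{if }f(\oX_j)\ge\tau,\\0&\text{if }f(\oX_j)<\tau.\end{cases}
\end{equation}
The running time is then at most \eqref{eq:klp} for every $\eta\in(0,1]$ with $\eta^2\sum_jf(\oX_j)\le\tau$. If $f$ is $1$-Lipschitz, the first case of \eqref{eq:output} gives $|\mathcal X_j-f(X_j)|\le\epsilon$.
\end{theorem}

We use Grover's rotation \cite{Grover,BHMT} with geometrically growing run lengths, as in \cite{BBHT}. The bound $\sqrt{Nh}$ for finding $h$ items is standard, and searching by intervals appears for instance in \cite{AGN}. We include the argument because our pixel values are random.

Put $s=\lceil4\ln(4N/\Delta)\rceil$ and $\beta=\Delta/(44sN^2)$. The algorithm keeps a list of pixels, with a membership flag for each pixel in the QRAM. An outcome $(j,y)$ is \emph{marked} if $j$ is not listed and $f(y)\ge\tau$. For a block of $B$ consecutive pixels, let $\ket\Psi=B^{-1/2}\sum_j\ket j\ket{\Phi_j}$, with the sum taken over the block.

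A \emph{trial} of odd length $n$ prepares $\ket\Psi$, performs $(n-1)/2$ rounds, and measures. Each round flips the sign of the marked outcomes and then reflects about $\ket\Psi$. A \emph{search} of the block makes $s$ trials for each length $n=1,3,9,\dots$ below $3\sqrt B$, and returns a marked outcome if it sees one. It uses Algorithm \ref{alg:layer} or its inverse $O(s\sqrt B)$ times.

\begin{algorithm}[H]
\caption{Listing the large pixels}\label{alg:read}
\begin{algorithmic}[1]
\STATE Start with an empty list, and declare every pixel open.
\WHILE{some pixel is open}
\STATE With $k$ pixels listed, search the first $\lceil N/(k+1)\rceil$ open pixels, or all of them if fewer remain.
\STATE If the search returns $(j,y)$, list $j$ with $\mathcal X_j=f(y)$. Otherwise close the whole block.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Except with probability $\Delta/(2N)$, a search returns no inaccurate estimate, and it returns an outcome if the marked weight of $\ket\Psi$ is at least $1/(2B)$.
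\end{lemma}

\begin{proof}
Let the marked weight be $\sin^2\theta$, with $0\le\theta\le\pi/2$. In the plane of the marked and unmarked parts of $\ket\Psi$, a round is a product of reflections in two lines at angle $\theta$, hence a rotation by $2\theta$. A trial thus rescales the marked part from $\sin\theta$ to $\sin n\theta$. Since $|\sin n\theta|\le n\sin\theta$, it yields an inaccurate marked outcome with probability at most $n^2\beta$. The sum over all trials is at most $11sB\beta\le\Delta/(4N)$.

If $\sin^2\theta\ge1/(2B)$, then the largest length, which is at least $\sqrt B$, has $n\theta\ge1/\sqrt2>\pi/6$. The first length with $n\theta\ge\pi/6$ has $n\theta\le\pi/2$, so $\sin^2n\theta\ge1/4$. All $s$ trials of that length fail with probability at most $(3/4)^s\le\Delta/(4N)$.
\end{proof}

Every search lists a new pixel or closes at least one, so there are at most $2N$ searches. With probability at least $1-\Delta$, all of them behave as in Lemma \ref{lem:search}. Assume that they do.

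For a listed pixel, let $\oX_j$ be the accurate estimate that was returned. An unlisted pixel was closed in a block of marked weight below $1/(2B)$, so the event $f(y)\ge\tau$ has weight below $1/2$ in $\ket{\Phi_j}$. The inaccurate estimates have weight at most $\beta<1/2$. Hence some accurate $y$ has $f(y)<\tau$, and we take it as $\oX_j$. This proves \eqref{eq:output}.

\subsection{Running Time}\label{sec:time}

A search of $B$ pixels takes time $\Ot(\sqrt B\,M/\epsilon)$, so we add up the values of $\sqrt B$. The $k$-th successful search has $B\le2N/k$, and $\sum_{k\le h}\sqrt{2N/k}\le2\sqrt{2Nh}$. The blocks of the unsuccessful searches partition the $N$ pixels, and all but the last have size at least $N/(h+1)$. There are thus at most $h+1$ of them, and by Cauchy--Schwarz they contribute at most $\sqrt{N(h+1)}$. This gives the first time bound of Theorem \ref{thm:read}.

Now suppose that $\eta\le1$ and $\eta^2\sum_jf(\oX_j)\le\tau$. By \eqref{eq:output} we have $h\tau\le\sum_jf(\oX_j)$, so $h+1\le2/\eta^2$. Also $\eta^2N\,\E(f(\oX))\le\tau\le C$. Therefore
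\[
\sqrt{N(h+1)}\le\frac{\sqrt{2C}}{\eta^2\sqrt{\E(f(\oX))}} .
\]
This gives \eqref{eq:klp} and completes the proof of Theorem \ref{thm:read}. \qed

\section{Conclusions}

The quantum convolution layer needs one pass of phase estimation, and a geometric sum is enough to analyze it. Its large pixels can be listed without tomography, and without knowing their number or the average pixel value. The output is a list of positions and values, as in \cite{KLP}, so pooling and the QRAM update for the next layer can be carried out as described there.

\appendix
\section{Appendix: The Three Points of Wording}

Nothing here is used in the proofs above. We rely on the search lower bound \cite{BBBV}: distinguishing a string, with bounded error, from each of $t$ distinct strings at Hamming distance one takes $\Omega(\sqrt t)$ quantum queries.

For the first two points, take one region $x/\sqrt d$ with $x\in\{\pm1\}^d$, and one kernel $\mathbf 1/\sqrt d$, where $\mathbf 1=(1,\dots,1)$. Then $N=M=1$, and $X$ is the mean of $x$. Only the signs in the data structure depend on $x$, so each access can be simulated with $O(1)$ queries to $x$. With $\epsilon=1/4$ and $\Delta=1/2$, the time $\Ot(M/\epsilon)$ is polylogarithmic in $d$.

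\paragraph{1. The estimate cannot be determined by the input.}
Rall \cite{Rall} pointed out this obstruction for coherent estimation in general. The argument below is the sensitivity argument for pseudodeterministic algorithms \cite{GGR}.

Let $f$ be the capped ReLU with $C=1$, and suppose that $f(\oX)$ is a function $g(x)$ of the input. Measuring the output then gives $g(x)$ with probability at least $3/4$. Among the strings with $g(x)=g(\mathbf 1)$, choose one with the fewest entries $+1$. Since $g(\mathbf 1)\ge3/4$, its mean is at least $1/2$, so it has at least $3d/4$ such entries. Flipping any one of them changes $g$. The algorithm therefore needs $\Omega(\sqrt d)$ queries.

A single-valued register does become possible if $\oX$ may depend on a classical seed, by Ta-Shma's random shift \cite{TaShma}. Let $J=\lceil16/\Delta^3\rceil$, and draw $u$ uniformly from $\{0,\dots,J-1\}$. Run the circuit of Theorem \ref{thm:main} with parameters $\epsilon'=\epsilon/(5J)$ and $\Delta/2$, rounding $y$ down to the grid $\frac\epsilon2(\mathbb Z+u/J)$ before applying $f$. Let $\oX_j$ be $X_j$ rounded down to the same grid. The interval $[X_j-\epsilon',X_j+\epsilon']$ meets the grid for at most one $u$. By Markov's inequality, with probability at least $1-\Delta$ this happens for at most a fraction $\Delta^2/16$ of the pixels. At all other pixels every estimate in that interval rounds to $\oX_j$, and replacing the exceptional terms moves the state by at most $\Delta/2$. The output is then within $\Delta$ of a state $N^{-1/2}\sum_j\ket j\ket{f(\oX_j)}\ket{g_j}$. This variant takes time $\Ot(M/(\epsilon\Delta^3))$.

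\paragraph{2. The function $f$ cannot be arbitrary.}
Let $f$ be the indicator function of $[1,\infty)$. A value within $1/4$ of $f(X)$ decides whether $x=\mathbf 1$, which takes $\Omega(\sqrt d)$ queries.

\paragraph{3. The threshold cannot always be $\eta$.}
Take an image $x\in\{\pm1\}^N$ with exactly $N/2$ entries $+1$, the $1\times1$ kernel $1$, and the capped ReLU with $C=1$. Let $\epsilon=1/10$ and $\tau=\eta=1/2$. Here $M=1$. Even with the error $2\epsilon$ allowed in \cite[Result 1]{KLP}, we have $\E(f(\oX))\ge2/5$, so \eqref{eq:klp} is polylogarithmic in $N$. But the non-zero entries of $\mathcal X$ are exactly the positions where $x_j=1$. The output must distinguish $\binom N{N/2}$ images, so for some image it has $\Omega(N)$ bits.

\end{document}
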